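# Optimal tracking error of leader-follower networks under noisy relative measurement: a resistance law for directed topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how accurately $n$ first-order followers can track a leader with unknown bounded acceleration. Each follower measures the relative positions of a bounded number of neighbors in white noise, and there is no communication. The sensing digraph is fixed and known, the leader is globally reachable, the initial state is known, and the inputs are unconstrained. All causal protocols with a common clock and a shared random seed are allowed. For every $2\le p<\infty$, the smallest worst-case $L^p$ tracking error is $R_p^{2/5}$ up to a power of $\ln n$, where $R_p$ is a nonlinear resistance of the digraph. For two-way sensing, $R_4^2$ is the largest effective resistance to the leader. For linear protocols with deterministic gains, the optimal error is instead $D^{2/5}$ up to a power of $\ln D$, where $D$ is the depth of the digraph. A nonlinear protocol achieves root mean square error $O((\ln D)^{2/5})$, and this order is exact on trees.

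*Key words:* Multi-agent systems, leader-follower, measurement noise, performance limits, effective resistance.

## 1 Introduction

Following a leader from local measurements is a basic task of cooperative control. Hong, Hu and Gao (2006) introduced distributed estimators for a leader whose velocity cannot be measured. Huang and Manton (2009) and Li and Zhang (2009) used decreasing gains to reach consensus in noise. Hu and Feng (2010) combined these ideas for first-order followers that sense only noisy relative positions over a digraph. Convergence rates for linear agents with noisy links were later obtained by Cheng et al. (2016).

In the design of Hu and Feng, all followers know a nominal acceleration. The unknown part of the leader's velocity is then a constant multiple of a known square-integrable function. If the acceleration is unknown and merely bounded, the error cannot tend to zero. One then wants to know how small it can be made, and which property of the network decides this.

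Existing answers mostly concern linear algorithms. Bamieh et al. (2012) and Tegling et al. (2019) found dimension-dependent limits for linear feedback on lattices. Fitch and Leonard (2016) and Lin (2016) computed the variance of linear leader-follower consensus. Barooah and Hespanha (2009) related static estimation from relative measurements to effective resistance. Farnam and Sarlette (2018) allowed nonlinear controllers, for a homogeneous discrete-time chain with disturbances on all vehicles. We know of no earlier result that identifies the optimal error over all protocols on a general network. The difficulty is that a follower can signal through its own motion, and in continuous time such signals have no a priori speed limit.

We keep the agent and measurement models of Hu and Feng, with a fixed known digraph, a known initial state and unconstrained inputs. The followers may share a clock and a random seed. When each follower senses a bounded number of agents, our results are as follows.

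1. Over all causal protocols, the optimal $L^p$ error is $R_p^{2/5}$ up to a power of $\ln n$, for $2\le p<\infty$ (Theorem 1). The resistance $R_p$ is defined in (1) and can be computed by convex programming.
2. Over linear protocols with deterministic, possibly time-varying gains, the optimal error is $D^{2/5}$ up to a power of $\ln D$ (Theorem 2).
3. The optimal root mean square error is $O((\ln D)^{2/5})$. On trees this order is exact, while linear protocols have error at least of order $D^{2/5}$ even with random gains (Theorem 3).

Several ideas in the proofs have earlier sources. Signalling by quantized control actions goes back to Witsenhausen (1968) and Mitter and Sahai (1999). Bounding information by enlarging a set of observers follows Evans and Schulman (1999) and Polyanskiy and Wu (2017). The closest results on relay chains are those of Polyanskiy and Wu (2016), on the loss of information along one-way Gaussian relays, and Domanovitz et al. (2023), on its propagation speed. The main new steps are Lemmas 1 and 2, which show that a single graph quantity controls both the lower and the upper bound.

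Section 2 gives the graph lemmas and formulates the problem. Section 3 proves the three theorems. Section 4 evaluates them on grids, and Section 5 concludes.

We write $\|X\|_p=(E|X|^p)^{1/p}$, $y_+=\max\{y,0\}$ and $S+j=S\cup\{j\}$, and we set $0^0=1$. Throughout, $2\le p<\infty$ and $r=p/2$. The positive constants $c,C$ are absolute, and $c_p,C_p$ depend only on $p$. Their values may change between lines.

## 2 Problem formulation

### 2.1 Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $\mathcal V=\{0,1,\dots,n\}$. Vertex $0$ is the leader and the others are followers. An arc $(i,j)$ means that follower $i$ senses agent $j$. No arc starts at $0$. We always assume that $0$ is **globally reachable**, that is, every follower has a directed path to $0$.

Let $D_i$ be the least number of arcs on a path from $i$ to $0$, and let $D=\max_iD_i$ be the **depth**. Let $\Delta$ be the largest number of agents sensed by one follower. For $S\subseteq\mathcal V$, put
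$$\partial S=\{(i,j)\in\mathcal E:\ i\in S,\ j\notin S\}.$$

Given arc lengths $\ell_{ij}\ge0$, let $d_\ell(v,j)$ be the length of a shortest directed path from $v$ to $j$. Define the **resistance**
$$R_p=\max\Big\{d_\ell(v,0):\ 1\le v\le n,\ \sum_{(i,j)\in\mathcal E}\ell_{ij}^{\,r}\le1\Big\}.\tag{1}$$

**Remark 1.** This is an $\ell^r$ version of the extremal length of Duffin (1962). For fixed $v$, it maximizes a concave function over a convex set. Constant lengths and Hölder's inequality give
$$D|\mathcal E|^{-2/p}\le R_p\le D^{1-2/p}.$$
Suppose that sensing between followers is two-way, and place a unit resistor between each pair of adjacent agents. By Duffin's theorem, $R_4^2$ is then the largest effective resistance between a follower and the leader.

In the first lemma, $F(S)$ will later measure what the agents in $S$ jointly know about the leader.

**Lemma 1.** *Let $F:2^{\mathcal V}\to[0,1]$ be nondecreasing and let $\beta>0$. Suppose that every nonempty set $S$ of followers satisfies*
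$$\sum_{(i,j)\in\partial S}\big(F(S+j)-F(S)\big)^\kappa\ge\beta.\tag{2}$$

*(a) If $\kappa=1-1/r$, then $R_p\le(2^r+1)\Delta/\beta$.*

*(b) If $\kappa=1$, then $D\le e\Delta/\beta$.*

*Proof.* (a) Applying (2) to a singleton gives $\beta\le\Delta$. This settles $r=1$, since $R_2\le1$. Let $r>1$, fix $v$ and $\ell$ as in (1), and put $\phi_j=d_\ell(v,j)$.

We grow a set $S$ from $\{v\}$ while a parameter $\rho$ increases from $0$. Whenever some arc $(i,j)\in\partial S$ satisfies
$$F(S+j)-F(S)\ge(\phi_j-\rho)_+^r,\tag{3}$$
we add one such $j$ and record $\rho_j=\rho$. When no arc satisfies (3), we increase $\rho$ until one does. We stop when $0$ is added. This happens because $\partial S$ is nonempty until then and the right side of (3) vanishes for large $\rho$.

Put $\rho_v=0$, and let $S^*$ be the final set. The increments of $F$ sum to at most $1$, so
$$\sum_{i\in S^*}(\phi_i-\rho_i)_+^r\le1.\tag{4}$$
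In particular, $\phi_0\le\rho_0+1$.

For all but finitely many $\rho\in(0,\rho_0)$, no arc leaving the current set $S_\rho$ satisfies (3). Since $r\kappa=r-1$, condition (2) gives
$$\beta\le\sum_{(i,j)\in\partial S_\rho}(\phi_j-\rho)_+^{r-1}.$$
An arc $(i,j)$ appears in this sum only if $i\in S^*$ and $\rho\ge\rho_i$. Integrating in $\rho$, and using $\phi_j\le\phi_i+\ell_{ij}$ and (4), we obtain
$$\beta\rho_0\le\sum_{\substack{(i,j)\in\mathcal E\\ i\in S^*}}(\phi_j-\rho_i)_+^r\le2^{r-1}\sum_{\substack{(i,j)\in\mathcal E\\ i\in S^*}}\big(\ell_{ij}^r+(\phi_i-\rho_i)_+^r\big)\le2^{r-1}(1+\Delta).$$
Hence $\phi_0\le1+2^r\Delta/\beta\le(2^r+1)\Delta/\beta$.

(b) We use exponential weights, as in Lieb and Robinson (1972). Put $U(S)=\sum_{i\in S}e^{-D_i}$. Since $D_i\le D_j+1$ on each arc,
$$\sum_{(i,j)\in\partial S}e^{-D_j}\le e\Delta\,U(S).$$
By (2), some arc $(i,j)\in\partial S$ therefore satisfies
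$$F(S+j)-F(S)\ge\frac{\beta}{e\Delta}\,\frac{e^{-D_j}}{U(S)}\ge\frac{\beta}{e\Delta}\ln\frac{U(S+j)}{U(S)}.$$
Start from a follower of depth $D$ and add such vertices until $0$ is added. Then $U$ grows from $e^{-D}$ to at least $1$. Summing the increments gives $1\ge\beta D/(e\Delta)$. ∎

The second lemma will determine how a message is routed. A **schedule** assigns to each follower $i$ a parent among the agents it senses, and a number $\delta_i>0$. The parents must form a tree leading to $0$. Along every tree path to $0$, the numbers $\delta_i$ of the followers must sum to at most $1$.

**Lemma 2.** *There is a random schedule, taking finitely many values, such that $E\delta_i^{1-r}\le\Gamma^r$ for every follower $i$, where $\Gamma=C\Delta R_p\ln^2(2n)$.*

The proof uses a hierarchy of sampled landmarks, as in Thorup and Zwick (2005), and a minimax argument, as in Alon et al. (1995).

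*Proof.* Put
$$R=\Delta^{1/r}R_p,\qquad K=\lceil\log_2(2n)\rceil,\qquad B=2(2KR)^r\ln(2n).$$
We first show that, for any positive weights $w_1,\dots,w_n$ with sum $1$, some schedule satisfies
$$\sum_iw_i\delta_i^{1-r}\le B.\tag{5}$$

Give each arc $(i,j)$ the length $\ell_i=w_i^{1/r}$, and let $\mathcal B(v,h)=\{j:d_\ell(v,j)\le h\}$. The $r$th powers of the arc lengths sum to at most $\Delta$, so $0\in\mathcal B(v,R)$ for all $v$. Moreover,
$$0\notin\mathcal B(v,h)\quad\Longrightarrow\quad w(\mathcal B(v,h))\ge(h/R)^r.\tag{6}$$
To see this, set to zero the length of every arc that starts outside the ball. Each path from $v$ to $0$ still has length greater than $h$ when it first leaves the ball. Thus (1) gives $h\le R_p\big(\Delta\,w(\mathcal B(v,h))\big)^{1/r}$, which is (6).

Let $h_k=2^{-k}R$ and $m_k=\lceil2^{kr}\ln(2n)\rceil$. For $1\le k<K$, sample $m_k$ followers independently from $w$. By (6), a ball $\mathcal B(v,h_k)$ that does not contain $0$ is missed with probability at most $1/(2n)$. Hence there is a set $A_k$, consisting of $0$ and at most $m_k$ followers, that meets every ball $\mathcal B(v,h_k)$. Put $A_0=\{0\}$ and $A_K=\mathcal V$, and note that $n\le m_K$.

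For each $1\le k\le K$ and each follower in $A_k$, choose a path from that follower to $A_{k-1}$ of length at most $h_{k-1}$. Offer the value $\ell_i/(Kh_{k-1})$ to every vertex $i$ of this path except the last. The offers on one path sum to at most $1/K$, and they satisfy
$$\sum_iw_i\Big(\frac{\ell_i}{Kh_{k-1}}\Big)^{1-r}=(Kh_{k-1})^{r-1}\sum_i\ell_i\le K^{r-1}h_{k-1}^r.$$

Concatenating at most $K$ chosen paths leads from any follower to $0$. In particular, each follower $i$ receives an offer. Let $\delta_i$ be its smallest one. Every follower then has a path to $0$ of total $\delta$-weight at most $1$, so a tree of minimum-weight paths is a schedule. Its weighted cost is at most
$$\sum_{k=1}^Km_kK^{r-1}h_{k-1}^r\le B,$$
because $m_k\le2^{kr+1}\ln(2n)$. This proves (5).

Let $\mathcal C$ be the convex hull of the vectors $(\delta_i^{1-r})_{i=1}^n$ of all schedules. Suppose that $\mathcal C$ misses the open convex set $\{y:y_i<2B\text{ for all }i\}$. By separation, some probability vector $w$ has $w\cdot y\ge2B$ on $\mathcal C$. The positive weights $\frac23w_i+\frac1{3n}$ then contradict (5). Thus some finite mixture of schedules has $E\delta_i^{1-r}<2B$ for all $i$. Finally, $(2B)^{1/r}\le C\Delta R_p\ln^2(2n)$. ∎

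### 2.2 Leader-following problem

The agents move on the real line according to
$$\dot x_i=u_i\quad(1\le i\le n),\qquad \ddot x_0=a_0(t),\quad|a_0(t)|\le a.$$
All initial positions and the leader's initial velocity are zero. The measurable function $a_0$ is unknown. For each arc $(i,j)$, follower $i$ observes
$$dZ_{ij}=(x_i-x_j)\,dt+\sigma\,dW_{ij},\tag{7}$$
where the $W_{ij}$ are independent standard Brownian motions. The digraph and the constants $a,\sigma>0$ are known.

Since $u_i$ is unconstrained, we describe a controller by the position it produces. As in Hu and Feng (2010), the input may contain white noise. A **protocol** consists of:

- a random seed $\zeta$, independent of the noises and known to all followers;
- for each follower $i$, a measurable nonanticipative rule that produces a continuous path $x_i$ from $\zeta$ and its own measurements $(Z_{ij})_j$.

The rules must be defined for Wiener-almost every input. The closed loop must have a weak solution on $[0,\infty)$ for every $a_0$.

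A protocol is **linear** if
$$x_i(t)=\sum_{j:(i,j)\in\mathcal E}\int_0^tk_{ij}(t,s)\,dZ_{ij}(s)$$
with locally bounded kernels. It has **deterministic gains** if the kernels do not depend on $\zeta$. Given $\zeta$, the closed loop of a linear protocol is a linear Volterra equation. Each position is then a linear function of $x_0$ plus a Wiener integral of the noises.

The **$L^p$ error** of a protocol is
$$\sup_{a_0}\ \sup_{t\ge0}\ \max_{1\le i\le n}\|x_i(t)-x_0(t)\|_p,$$
where the expectation is over the noises and the seed. Let $\mathcal T_p$ be its infimum over all protocols. Let $\mathcal T_p^{\rm lin}$ be its infimum over linear protocols with deterministic gains.

We measure time in units of $(\sigma/a)^{2/5}$ and length in units of $a^{1/5}\sigma^{4/5}$, so that $a=\sigma=1$. In the original units, every error bound below is multiplied by $a^{1/5}\sigma^{4/5}$.

We use two standard facts.

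**(F1)** (Liptser and Shiryaev, 2001, Chapter 7.) Put
$$\Psi_{ij}(y)=\exp\Big(\int_0^Ty\,dZ_{ij}-\frac12\int_0^Ty^2dt\Big).$$
Given $\zeta$ and $x_0$, the law of the measurements on $[0,T]$ has density $\prod_{\mathcal E}\Psi_{ij}(x_i-x_j)$ with respect to Wiener measure. For any continuous adapted processes $y_{ij}$, the product $\prod_{\mathcal E}\Psi_{ij}(y_{ij})$ has Wiener expectation at most $1$.

**(F2)** (Fujisaki, Kallianpur and Kunita, 1972.) Let $dZ=\xi\,dt+dW$, where $W$ is a vector Brownian motion for a filtration to which $\xi$ is adapted. Let $\theta\in L^2$ be measurable at time $0$, and assume $E\int_0^T(1+\theta^2)|\xi|^2dt<\infty$. If $\mathcal Y$ is the filtration of $Z$, then
$$dE[\theta\mid\mathcal Y(t)]=\sum_k\operatorname{Cov}\big(\theta,\xi_k(t)\mid\mathcal Y(t)\big)\,d\nu_k,$$
where $\nu$ is a standard vector $\mathcal Y$-Brownian motion.

## 3 Limits and design of distributed tracking control

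We begin with a constraint on every protocol. A small tracking error forces the followers to learn a manoeuvre quickly. It also makes the signals in (7) weak, which limits how quickly they can learn.

**Lemma 3.** *Let $\varepsilon>0$, and suppose that one of the following holds:*

*(i) some protocol has $L^p$ error at most $\varepsilon$, and $\kappa=1-1/r$;*

*(ii) some linear protocol with deterministic gains has $L^2$ error at most $\varepsilon$, and $\kappa=1$.*

*Then a nondecreasing function $F:2^{\mathcal V}\to[0,1]$ satisfies (2) with $\beta=\frac3{32}\varepsilon^{-5/2}$.*

*Proof.* Let $x_0(t)=\theta t^2/2$, with $\theta$ independent of the seed and the noises. In case (i), take $\theta$ uniform on $\{-1,1\}$. In case (ii), take $\theta$ standard Gaussian. By linearity, the mean square errors in case (ii) equal those for $\theta=1$. Thus $\xi_{ij}=x_i-x_j$ satisfies $\|\xi_{ij}(t)\|_p\le2\varepsilon$ in case (i), and $\|\xi_{ij}(t)\|_2\le2\varepsilon$ in case (ii).

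For $S\subseteq\mathcal V$, let $\mathcal Y_S(t)$ be generated by $\zeta$, by the measurements of the followers in $S$ up to time $t$, and also by $\theta$ if $0\in S$. Put $T=2\sqrt\varepsilon$ and
$$\pi_S(t)=E[\theta\mid\mathcal Y_S(t)],\qquad J_S(t)=E\pi_S(t)^2,\qquad F(S)=\frac1T\int_0^TJ_S(t)\,dt.$$
The function $F$ is nondecreasing and takes values in $[0,1]$.

Let $S$ be a set of followers that contains some $v$. Since $x_v(T)$ is $\mathcal Y_S(T)$-measurable and $x_0(T)=2\varepsilon\theta$,
$$\varepsilon^2\ge E\big(x_v(T)-2\varepsilon\theta\big)^2\ge4\varepsilon^2\big(1-J_S(T)\big).$$
Hence $J_S(T)\ge3/4$.

Next apply (F2), conditionally on $\zeta$. We have $\pi_S(0)=0$. Arcs with both ends in $S$ contribute nothing, because their signals are $\mathcal Y_S$-measurable. Therefore
$$J_S(T)=\sum_{(i,j)\in\partial S}\int_0^TE\big[\operatorname{Cov}(\theta,\xi_{ij}\mid\mathcal Y_S)^2\big]dt.\tag{8}$$
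The signal $\xi_{ij}$ is $\mathcal Y_{S+j}$-measurable, so $\theta$ may be replaced by $\pi_{S+j}$ in the covariance. With $V=\operatorname{Var}(\pi_{S+j}\mid\mathcal Y_S)$, this gives
$$\operatorname{Cov}(\theta,\xi_{ij}\mid\mathcal Y_S)^2\le V\operatorname{Var}(\xi_{ij}\mid\mathcal Y_S),\qquad EV=J_{S+j}-J_S.$$

In case (i) we have $0\le V\le1$. Hölder's inequality then bounds the expectation of the product by $\|\xi_{ij}\|_p^2(EV)^\kappa$. In case (ii) all variables are jointly Gaussian, so $\operatorname{Var}(\xi_{ij}\mid\mathcal Y_S)$ is deterministic and at most $4\varepsilon^2$.

In both cases the integrand in (8) is at most $4\varepsilon^2(J_{S+j}-J_S)^\kappa$. Jensen's inequality in time yields
$$\frac34\le4\varepsilon^2T\sum_{(i,j)\in\partial S}\big(F(S+j)-F(S)\big)^\kappa,$$
which is the claim. ∎

We now design a protocol. Once per period, a rounded sample of the leader's position is relayed down a tree by short pulses of motion. Rounding at each hop prevents the noise from accumulating.

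**Lemma 4.** *Suppose that a random schedule has tree depth at most $H$ and satisfies $E\delta_i^{1-r}\le\Gamma^r$ for all $i$. Then $\mathcal T_p\le C_p\big(\Gamma\ln(2H)\big)^{2/5}$.*

*Proof.* Since $\delta_i\le1$, we have $\Gamma\ge1$. Put
$$\Lambda=80p\ln(2H),\qquad\tau=(\Gamma\Lambda)^{1/5},\qquad q=\tau^2.$$
Let $[y]$ be the point of $q\mathbb Z$ nearest to $y$, with ties rounded up.

*Timing.* The seed contains a uniform variable $U\in[0,1)$. Let $t_k=(k+U)\tau$, and call $[t_k,t_{k+1})$ period $k$. The seed also contains an independent copy of the schedule for each period.

In period $k$, follower $i$ has a time slot of length $\delta_i\tau$. The slot starts at $t_k$ if the parent of $i$ is the leader, and at the end of the parent's slot otherwise. All slots fit in the period.

Fix a smooth function $g$ supported in $[0,1]$, orthogonal to affine functions, with $\int g^2=1$. If the slot of $i$ in period $k$ is $[t',t'+d]$, put
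$$g_{ik}(t)=d^{-1/2}g\big((t-t')/d\big).$$
Also let $w_k(t)=\tau^{-1}\big(4-6(t_k-t)/\tau\big)$ on $[t_{k-1},t_k]$, and $w_k=0$ elsewhere. Then $\int w_kf=f(t_k)$ for every affine $f$, and $\int w_k^2=4/\tau$.

*Control.* Follower $i$ keeps samples $s_i(k)\in q\mathbb Z$, with $s_i(k)=0$ for $k\le0$. Let $b_i$ be the continuous function, affine on each period, with
$$b_i(t_k)=3s_i(k-2)-2s_i(k-3).$$
The follower stays at $0$ until $t_1$. In period $k\ge1$ it moves along
$$x_i(t)=b_i(t)+\frac{\sqrt\Lambda}{q}\big(s_i(k)-b_i(t_k)\big)g_{ik}(t).\tag{9}$$

*Estimator.* Follower $i$ can compute $dY_{ij}=x_i\,dt-dZ_{ij}=x_j\,dt-dW_{ij}$. If $j$ is its parent in period $k\ge1$, it sets
$$s_i(k)=\Big[\int w_k\,dY_{ij}+\frac q{\sqrt\Lambda}\int g_{jk}\,dY_{ij}\Big],\tag{10}$$
omitting the second integral when $j=0$. This sample is available when the slot of $i$ starts. On period $k$, the function $b_i$ uses only samples from earlier periods. The protocol is therefore causal, and the closed loop is defined recursively.

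*Error of the samples.* In this step we condition on the seed. Extend $x_0$ by zero to negative times.

If $j=0$, the integral in (10) differs from $x_0(t_k)$ by a bias of at most $C\tau^2$ and a centered Gaussian variable of variance $4/\tau\le4q^2$. Hence $\|s_i(k)-x_0(t_k)\|_p\le C_pq$.

If $j\ne0$, the orthogonality of the pulses to affine functions gives
$$\int w_kx_j\,dt=b_j(t_k),\qquad\frac q{\sqrt\Lambda}\int g_{jk}x_j\,dt=s_j(k)-b_j(t_k).$$
These identities hold whatever errors occurred earlier. Thus $s_i(k)=s_j(k)+[q\eta]$, where $\eta$ is centered Gaussian with variance $4/\tau^5+1/\Lambda\le5/\Lambda$.

We have $|[q\eta]|\le2q|\eta|\mathbf 1_{\{|\eta|\ge1/2\}}$ and $P(|\eta|\ge1/2)\le2e^{-\Lambda/40}$. By the Cauchy–Schwarz inequality,
$$\|s_i(k)-s_j(k)\|_p\le C_pq\,e^{-\Lambda/(80p)}\le C_pq/H.$$
Summing along the tree path gives $\|s_i(k)-x_0(t_k)\|_p\le C_pq$ for all $i$ and $k\ge1$. The same bound holds for $k\le0$, because then $|x_0(t_k)|\le q/2$.

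The rule defining $b_i$ reproduces affine functions, and $|\ddot x_0|\le1$. Consequently,
$$\|b_i(t)-x_0(t)\|_p\le C_pq,\qquad\|s_i(k)-b_i(t_k)\|_p\le C_pq.\tag{11}$$

*Cost of the pulses.* Fix $t$. By (11), the pulse term in (9) has conditional $p$th moment at most $C_p(\Lambda/(\delta_i\tau))^r$ if $t$ lies in the slot of $i$. Otherwise it vanishes.

The position of $t$ within its period is uniform and independent of that period's schedule. Given the schedule, $t$ therefore lies in the slot with probability $\delta_i$. The unconditional $p$th moment is at most
$$C_p(\Lambda/\tau)^rE\delta_i^{1-r}\le C_p(\Lambda\Gamma/\tau)^r=C_pq^p.$$
Together with (11), this bounds the error by $C_pq=C_p(\Gamma\Lambda)^{2/5}$. ∎

### 3.1 General protocols

The four lemmas give the main result.

**Theorem 1.** *If vertex $0$ is globally reachable in $\mathcal G$, then for every $2\le p<\infty$,*
$$c_p\,(R_p/\Delta)^{2/5}\ \le\ \mathcal T_p\ \le\ C_p\big(\Delta R_p\ln^3(2n)\big)^{2/5}.$$

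*Proof.* If a protocol has $L^p$ error at most $\varepsilon$, Lemmas 3(i) and 1(a) give
$$R_p\le\tfrac{32}3(2^r+1)\Delta\,\varepsilon^{5/2}.$$
For the upper bound, apply Lemma 4 with $H=n$ to the schedule of Lemma 2. ∎

**Remark 2.** For two-way sensing between followers and bounded $\Delta$, the optimal $L^4$ error is the fifth root of the largest effective resistance to the leader, up to a factor $C\ln^{6/5}(2n)$.

**Remark 3.** The lower bound also holds in steady state. Let the leader rest until any time $t'$, and include all earlier measurements in $\zeta$. The proof of Lemma 3 then uses only the errors on $[t',t'+T]$.

The lower bound also covers input constraints and any prescribed switching of the arcs of $\mathcal G$, since these only restrict the protocol. The upper bound uses the fixed topology and large inputs during the pulses.

### 3.2 Linear protocols

For linear protocols with deterministic gains, the depth replaces the resistance for every $p$.

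**Theorem 2.** *If vertex $0$ is globally reachable in $\mathcal G$, then for every $2\le p<\infty$,*
$$c\,(D/\Delta)^{2/5}\ \le\ \mathcal T_p^{\rm lin}\ \le\ C_p\big(D\ln^2(2D)\big)^{2/5}.$$
*The upper bound is achieved with the same time-invariant controller at every follower.*

*Proof.* The lower bound follows from Lemmas 3(ii) and 1(b), since the $L^p$ error dominates the $L^2$ error.

For the upper bound, let $K=\lfloor\log_2D\rfloor$, and let $d>0$ be chosen below. For $0\le k\le K$, put $d_k=2^kd$, and let the weights $\lambda_k$ be proportional to $2^{-k}$ with sum $1$. Set $\bar d=\sum_k\lambda_kd_k$ and $h=D\bar d$. Then $d\le\bar d\le(K+1)d$ and $d_k\le h$. Define
$$M(s)=\sum_{k=0}^K\frac{\lambda_k}{1+d_ks},\qquad G(s)=\frac{1+(h+\bar d)s}{1+hs}\,M(s).$$

Follower $i$ selects an arc $(i,j)$ with $D_j=D_i-1$. It obtains $x_i$ by applying the strictly proper filter $-G/(1-G)$ to $\dot Z_{ij}$. In closed loop, $x_i=G(x_j-\dot W_{ij})$. Hence
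$$x_i-x_0=-(1-G)\sum_{l=0}^{D_i-1}G^lx_0-\sum_{l=1}^{D_i}G^l\omega_l,\tag{12}$$
where the $\omega_l$ are the independent white noises along the selected path.

*Bias.* The impulse response of $G$ has $L^1$ norm at most $1+2/D$. Using $\sum_k\lambda_k(d_k-\bar d)=0$, one finds
$$\frac{1-G(s)}{s^2}=\frac1{1+hs}\sum_{k=0}^K\frac{\lambda_kd_k(h+\bar d-d_k)}{1+d_ks}.$$
The impulse response of this filter has $L^1$ norm at most $\bar d(h+\bar d)\le2h^2/D$. Since $|\ddot x_0|\le1$, the first term of (12) is at most $2e^2h^2$ in absolute value.

*Variance.* On the imaginary axis, $|G|\le(1+1/D)|M|$. The variance in (12) is therefore at most
$$\frac{e^2}{2\pi}\int_{\mathbb R}\Sigma(\omega)\,d\omega,\qquad\Sigma(\omega)=\sum_{l=1}^D|M(\mathrm i\omega)|^{2l}.$$
We use $|M(\mathrm i\omega)|\le\sum_k\lambda_k(1+d_k^2\omega^2)^{-1/2}$ in three frequency ranges.

- If $d|\omega|\ge1$, then $|M|^2\le1/(1+d^2\omega^2)$, so $\Sigma\le(d\omega)^{-2}$.
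- If $2^{-K}\le d|\omega|<1$, take the least $k$ with $d_k|\omega|\ge1$. Then $\lambda_k\ge d|\omega|/4$, so $1-|M|\ge\lambda_k(1-2^{-1/2})\ge d|\omega|/16$. Hence $\Sigma\le16/(d|\omega|)$.
- If $d|\omega|<2^{-K}$, then $\Sigma\le D\le2^{K+1}$.

The variance is thus at most $C(K+1)/d\le CD(K+1)^2/h$.

Choose $d$ so that $h^5=D(K+1)^2$. The error is then Gaussian, with absolute mean and standard deviation at most $Ch^2$. ∎

### 3.3 Mean square tracking

For $p=2$ we have $R_2\le1$, so any growth of the error lies in the logarithmic factor of Theorem 1. We determine this factor on trees. We call $\mathcal G$ a **tree** if its underlying undirected graph is a tree. Each follower then senses its parent and may also sense its children.

**Theorem 3.** *Let vertex $0$ be globally reachable in $\mathcal G$.*

*(a) $\mathcal T_2\le C(\ln 2D)^{2/5}$.*

*(b) If $\mathcal G$ is a tree, then $\mathcal T_2\ge c(\ln2D)^{2/5}$.*

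*(c) If $\mathcal G$ is a tree, every linear protocol, even with random gains, has $L^2$ error at least $(D/36)^{2/5}$.*

*Proof.* (a) Apply Lemma 4 to a shortest-path tree, with $\delta_i=1/D$, $H=D$ and $\Gamma=1$.

(b) Let a protocol have $L^2$ error at most $\varepsilon$. Label the path from a deepest follower to the leader by $D,D-1,\dots,1,0$. Follower $D$ senses only its parent, so Lemma 3 with $S=\{D\}$ gives $\varepsilon^{5/2}\ge3/32$.

Let $x_0=\theta t^2/2$ with $\theta$ uniform on $\{-1,1\}$, and choose $T$ with $T^2/2=16\varepsilon$. Every follower satisfies
$$E\int_0^Tx_i^2dt\le\mathsf E:=289\,\varepsilon^2T,\qquad1\le\mathsf E\le C\varepsilon^{5/2}.$$

For $m\ge1$, let $U_m$ consist of the measurements on $[0,T]$ of follower $m$ and of the side branches attached at $m$. Let $U_0$ consist of $\theta$ and the remaining measurements. Each factor of the density in (F1) involves one block $U_m$ or two consecutive blocks. Given $\zeta$, the sequence $U_0,\dots,U_D$ is therefore a Markov chain. It follows that
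$$\pi_m:=E[\theta\mid\zeta,U_m]=E[\theta\mid\zeta,U_m,\dots,U_D]$$
is a reverse martingale, and so
$$\sum_{m=2}^DE(\pi_{m-1}-\pi_m)^2\le1.\tag{13}$$
Comparison with the estimator $x_m(T)/(16\varepsilon)$ gives $E(\theta-\pi_m)^2\le1/256$.

Fix $m\ge2$, and call the one or two arcs between $m-1$ and $m$ the cut arcs. Let $P_\zeta$ be the law of $(U_0,\dots,U_D)$ given $\zeta$. We define two more measures by changing the factor $\Psi_{ij}(x_i-x_j)$ on each cut arc. For $Q$, replace it by $\Psi_{ij}(x_i)$. For $Q'$, replace it by $\Psi_{ij}(x_i+x_j)$.

The measure $Q$ is a product of a measure on $(U_0,\dots,U_{m-1})$ and a measure on $(U_m,\dots,U_D)$. By (F1), $Q'$ has mass at most $1$. Moreover, $dP_\zeta=e^{X}dQ$, where in the closed loop
$$X=\sum_{\text{cut arcs}}\Big(-\int_0^Tx_j\,dW_{ij}+\frac12\int_0^Tx_j^2dt\Big),\qquad E|X|\le\sqrt{2\mathsf E}+\mathsf E\le3\mathsf E.$$

Put $L=64\mathsf E$, and define events on the two sides of the cut:
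$$A_\pm=\Big\{\pm\pi_{m-1}>\tfrac12,\ \int_0^Tx_{m-1}^2dt\le L\Big\},\qquad B_\pm=\Big\{\pm\pi_m>\tfrac12,\ \int_0^Tx_m^2dt\le L\Big\}.$$
Write $A_\theta,B_\theta$ for the events with the sign of $\theta$. By Markov's inequality, the event $A_\theta\cap B_\theta\cap\{X\le L\}$ fails with probability at most
$$\frac8{256}+\frac2{64}+\frac3{64}<\frac18.$$
For a set of seeds of probability at least $1/2$, its conditional failure probability is therefore at most $1/4$. For these seeds, both $Q(A_+\cap B_+)$ and $Q(A_-\cap B_-)$ are at least $e^{-L}/4$.

Because $Q$ is a product measure,
$$Q(A_+\cap B_-)\,Q(A_-\cap B_+)=Q(A_+\cap B_+)\,Q(A_-\cap B_-).$$
Thus one of the two mixed events, say $A$, has $Q(A)\ge e^{-L}/4$. We also have the identity
$$\Psi_{ij}(x_i)^2=\Psi_{ij}(x_i-x_j)\,\Psi_{ij}(x_i+x_j)\exp\Big(\int_0^Tx_j^2dt\Big).$$
On $A$, the integral is at most $L$ for each cut arc. The Cauchy–Schwarz inequality gives $Q(A)^2\le e^{2L}P_\zeta(A)Q'(A)$, so $P_\zeta(A)\ge e^{-4L}/16$.

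On $A$ we have $|\pi_{m-1}-\pi_m|>1$. Each term of (13) is therefore at least $e^{-4L}/32$, and so $D-1\le32e^{256\mathsf E}$. Since $\mathsf E\ge1$, this yields $\ln(2D)\le C\mathsf E\le C\varepsilon^{5/2}$.

(c) Let a linear protocol have $L^2$ error at most $\varepsilon$. Keep the labels above and put $T=2\sqrt\varepsilon$. Given $\zeta$, let $\mu_i$ be the mean response of follower $i$ to the leader motion $\mu_0(t)=t^2/2$, and let $V$ be the variance of $x_D(T)$. The error bound implies
$$EV\le\varepsilon^2,\qquad E|\mu_D(T)|\ge\varepsilon,\qquad E\int_0^T\mu_j^2dt\le9\varepsilon^2T=18\varepsilon^{5/2}.$$

Put $\phi_i=m/D$ for vertex $m$ of the path and for all vertices $i$ in its side branches. Then $\sum_{\mathcal E}(\phi_i-\phi_j)^2\le2/D$.

Let the leader rest, and replace the noises by the deterministic inputs $\dot W_{ij}=(\phi_j-\phi_i)\mu_j$. The closed loop is solved by $x_i=\phi_i\mu_i$, because follower $i$ then observes $\phi_i(\mu_i-\mu_j)$. Since $V$ is the squared norm of the linear map from the noises to $x_D(T)$,
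$$\mu_D(T)^2\le V\sum_{(i,j)\in\mathcal E}(\phi_i-\phi_j)^2\int_0^T\mu_j^2dt.$$
Take square roots, average over $\zeta$, and apply the Cauchy–Schwarz inequality. The result is $\varepsilon^2\le\varepsilon^2\cdot(2/D)\cdot18\varepsilon^{5/2}$, which is (c). ∎

**Remark 4.** For one-way relays in discrete time, the logarithmic loss behind (b) was found by Polyanskiy and Wu (2016). The proof above also allows noisy signals in both directions. Its product-measure step is a form of the cut-and-paste argument from communication complexity. Part (c) shows that randomization alone cannot give the improvement in (a).

## 4 An example

Place the agents on the grid $\{1,\dots,N\}^m$, $N\ge2$, with the leader at any vertex. Each follower senses its grid neighbors, so $\Delta\le2m$ and $D$ is of order $N$. In this section constants may depend on $m$ and $p$.

Remark 1 gives $R_p\ge cN^{1-2m/p}$. Placing equal lengths on the arcs leaving one follower gives $R_p\ge c$.

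For an upper bound with $p>2$, we use the method of random paths (Lyons and Peres, 2016). Choose a uniform grid point $w$. Go from $v$ to $w$, and then to the leader, along monotone lattice paths that stay within bounded distance of the two straight segments. Stop on first reaching the leader.

Consider an arc at distance $\rho$ from the fixed end of a segment. That part of the walk uses the arc only if $w$ lies in a cone containing at most a fraction $C(1+\rho)^{1-m}$ of the grid. Let $f_{ij}$ be the expected number of uses of arc $(i,j)$. For any lengths allowed in (1), Hölder's inequality gives
$$d_\ell(v,0)\le\sum_{\mathcal E}f_{ij}\ell_{ij}\le C\Big(\sum_{\rho=1}^{mN}\rho^{-(m-1)/(r-1)}\Big)^{1-1/r}\le CN^{(1-2m/p)_+}\ln(2N).$$
For $p=2$, we already have $R_2\le1$.

By Theorems 1 and 2, up to powers of $\ln N$, the error $\mathcal T_p$ is of order $N^{\frac25(1-2m/p)_+}$ and $\mathcal T_p^{\rm lin}$ is of order $N^{2/5}$. Some exponents of $N$ are listed below.

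| Sensing graph | $\mathcal T_2$ | $\mathcal T_4$ | $\mathcal T_8$ | $\mathcal T_p^{\rm lin}$ |
|---|---|---|---|---|
| Chain, $m=1$ | $0$ | $1/5$ | $3/10$ | $2/5$ |
| Square grid, $m=2$ | $0$ | $0$ | $1/5$ | $2/5$ |
| Cubic grid, $m=3$ | $0$ | $0$ | $1/10$ | $2/5$ |

Thus an $L^p$ error polylogarithmic in the network size is achievable if and only if $p\le2m$. Linear protocols with deterministic gains cannot achieve it in any dimension.

## 5 Conclusions

For a leader with unknown bounded acceleration and a fixed digraph with bounded $\Delta$, the resistance $R_p$ determines the optimal $L^p$ tracking error up to logarithmic factors. For linear protocols with deterministic gains, the depth plays this role. On trees, nonlinear control reduces the growth of the mean square error from polynomial to polylogarithmic in the depth.

The nonlinear design uses knowledge of the graph and the initial state, a shared clock and seed, and unconstrained inputs. We have not determined the optimal error without these assumptions or under unknown switching. It also remains open whether the logarithmic factor in Theorem 1 can be removed for $p>2$. Theorem 3 shows that it cannot be removed for $p=2$.

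## References

Alon N., Karp R. M., Peleg D., & West D. (1995). A graph-theoretic game and its application to the $k$-server problem. *SIAM J. Computing*, 24(1), 78–100.

Bamieh B., Jovanović M. R., Mitra P., & Patterson S. (2012). Coherence in large-scale networks: dimension-dependent limitations of local feedback. *IEEE Trans. Automatic Control*, 57(9), 2235–2249.

Barooah P., & Hespanha J. P. (2009). Error scaling laws for linear optimal estimation from relative measurements. arXiv:0904.2863.

Cheng L., Wang Y., Ren W., Hou Z.-G., & Tan M. (2016). On convergence rate of leader-following consensus of linear multi-agent systems with communication noises. *IEEE Trans. Automatic Control*, 61(11). arXiv:1508.06927.

Domanovitz E., Khina A., Philosof T., & Kochman Y. (2023). Information velocity of cascaded Gaussian channels with feedback. arXiv:2311.14223.

Duffin R. J. (1962). The extremal length of a network. *J. Math. Anal. Appl.*, 5, 200–215.

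Evans W. S., & Schulman L. J. (1999). Signal propagation and noisy circuits. *IEEE Trans. Information Theory*, 45(7), 2367–2373.

Farnam A., & Sarlette A. (2018). Towards a comprehensive impossibility result for string stability. arXiv:1804.04858.

Fitch K., & Leonard N. E. (2016). Joint centrality distinguishes optimal leaders in noisy networks. *IEEE Trans. Control of Network Systems*, 3(4). arXiv:1407.1569.

Fujisaki M., Kallianpur G., & Kunita H. (1972). Stochastic differential equations for the non linear filtering problem. *Osaka J. Math.*, 9, 19–40.

Hong Y., Hu J., & Gao L. (2006). Tracking control for multi-agent consensus with an active leader and variable topology. *Automatica*, 42(7), 1177–1182.

Hu J., & Feng G. (2010). Distributed tracking control of leader-follower multi-agent systems under noisy measurement. *Automatica*, 46(8), 1382–1387. arXiv:1108.1855.

Huang M., & Manton J. H. (2009). Coordination and consensus of networked agents with noisy measurements: stochastic algorithms and asymptotic behavior. *SIAM J. Control Optim.*, 48(1), 134–161.

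Li T., & Zhang J.-F. (2009). Mean square average-consensus under measurement noises and fixed topologies: necessary and sufficient conditions. *Automatica*, 45(8), 1929–1936.

Lieb E. H., & Robinson D. W. (1972). The finite group velocity of quantum spin systems. *Comm. Math. Phys.*, 28, 251–257.

Lin F. (2016). Performance of leader-follower multi-agent systems in directed networks. arXiv:1606.02269.

Liptser R. S., & Shiryaev A. N. (2001). *Statistics of Random Processes I*, 2nd ed. Springer.

Lyons R., & Peres Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.

Mitter S., & Sahai A. (1999). Information and control: Witsenhausen revisited. In *Learning, Control and Hybrid Systems*. Springer.

Polyanskiy Y., & Wu Y. (2016). Dissipation of information in channels with input constraints. *IEEE Trans. Information Theory*, 62(1), 35–55.

Polyanskiy Y., & Wu Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer.

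Tegling E., Mitra P., Sandberg H., & Bamieh B. (2019). On fundamental limitations of dynamic feedback control in regular large-scale networks. *IEEE Trans. Automatic Control*, 64(12). arXiv:1710.02880.

Thorup M., & Zwick U. (2005). Approximate distance oracles. *J. ACM*, 52(1), 1–24.

Witsenhausen H. S. (1968). A counterexample in stochastic optimum control. *SIAM J. Control*, 6(1), 131–147.
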